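# The Exact Convergence Threshold of Metropolis-Hastings on Learned Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Likelihood-Free Inference (ALFI) runs a Metropolis-Hastings chain whose target is a learned surrogate posterior, replaced after every $m$ steps. Kim et al. proved convergence of this chain under parametric, smoothness and minorization assumptions, for large $m$. For bounded, minorized proposals, this paper gives a necessary and sufficient condition that applies to every $m$ and to all surrogates that converge in total variation. It also determines the worst-case error for bounded posteriors. When the surrogates are within $\delta$ of the posterior, the largest error after $t$ iterations from the prior is asymptotic to $1-t^{-\delta/j_0^2}$, up to an exponentially small term. Here $j_0\approx2.4048$ is the first positive zero of the Bessel function $J_0$. Consequently, surrogate accuracy $o(1/\log t)$ guarantees convergence, and no slower monotone rate does. Stopping at a random step removes the logarithm.

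## 1 Introduction

Likelihood-free inference estimates the input of a simulator whose likelihood cannot be evaluated. The ALFI algorithm of Kim, Joo, Shin, Song and Moon [1] alternates between fitting a surrogate posterior $\pi_t$ and making $m$ Metropolis-Hastings steps with the corresponding kernel $P_t$. Their convergence theorem [1, Theorem 2] states that $P_1^m\cdots P_t^m$ converges to the posterior $\pi$, uniformly in the starting point. It assumes a beta or Gaussian model for the transformed discriminator output, a consistent encoder, a continuously differentiable generator, a minorization condition and a sufficiently large $m$.

We first fix the object of study. A *surrogate sequence* is any sequence of probability densities $\pi_t$, and its *accuracy* $\delta_t$ is the total variation distance from $\pi_t$ to $\pi$. Surrogates need not be parametric, continuous or bounded. As in [1, Theorem 2], we study the product of the kernels. This product gives the law of a particle whose randomness is independent of the training, and we make no claim about particles that feed back into the training. We treat $\pi$ as given and do not use the likelihood formula of [1, Theorem 1].

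Each kernel preserves a distribution within $\delta_t$ of $\pi$, so one might expect $\delta_t\to0$ to be enough. It is not. Narrow spikes of a surrogate can capture particles and hold them, and mass captured on different time scales adds up. This paper characterizes when this effect prevents convergence and computes its exact worst-case size.

## 2 Previous Research

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, which is half the norm used in [1], and we identify a density with its measure.

**Inhomogeneous Markov Chains:** Madsen and Isaacson [2] obtain convergence from weak ergodicity together with $\sum_t\|\pi_{t+1}-\pi_t\|<\infty$. Kim et al. [1] use the minorization condition of Neklyudov, Egorov and Vetrov [3]. This is a lower bound on the transition kernel, which [3] derives from a minorized proposal and bounded acceptance ratios.

**Adaptive and Surrogate MCMC:** Roberts and Rosenthal [4] assume diminishing adaptation and containment. Fort, Moulines and Priouret [5] allow changing invariant distributions and growing mixing times, provided that the kernels change little over a mixing time. For changing surrogate targets, Conrad et al. [6] analyze local approximations, Ying, Mao and Mosegaard [7] assume uniform convergence of the surrogates, and Caprio and Johansen [8] assume uniform drift and minorization. These works give sufficient conditions. Several of them allow feedback from the chain, which this paper does not.

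**Perturbation Bounds:** Mitrophanov [9] and Rudolf and Schweizer [10] bound the error of a chain by the distance between kernels, measured uniformly in the state or against a Lyapunov function. Accuracy in total variation does not control that distance. Recent negative results for sampling with inexact scores [11, 12] concern a fixed approximation, whereas the effect studied here comes from changing it.

To our knowledge, the threshold $1/\log t$ and the error profile $1-t^{-\delta/j_0^2}$ are new.

## 3 Preliminary: Problems of Kernel Minorization

### 3.1 Metropolis-Hastings on Surrogates

Let $\Theta\subset\mathbb R^d$ be compact with positive volume, and let $\lambda$ be the uniform prior. Densities and unmarked integrals on $\Theta$ refer to $\lambda$, and densities are finite everywhere. The proposal density $q$ is symmetric with $\int q(x,y)\,dy\le1$. Any missing mass represents rejected proposals outside $\Theta$. The kernel $P_t$ accepts a move from $x$ to $y$ with probability $\min\{1,\pi_t(y)/\pi_t(x)\}$, read as $1$ if $\pi_t(x)=0$.

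Our standing assumption is that, for a function $a\ge0$ and a constant $b$,

$$a(y)\le q(x,y)\le b\quad\text{for all }x,y,\qquad \int a\pi>0.\tag{Q}$$

The lower bound is a minorization of the proposal alone. Every nondegenerate Gaussian random walk satisfies (Q), as does the independent proposal from the prior. Fix $m\ge1$ and put

$$\delta_t=\|\pi_t-\pi\|,\qquad \mathcal E_t(\mu)=\|\mu P_1^m\cdots P_t^m-\pi\|,\qquad \mathcal E_t^*=\sup_\mu\mathcal E_t(\mu).$$

The conclusion of [1, Theorem 2] is $\mathcal E_t^*\to0$.

### 3.2 Spike Problem of the Minorization Approach

The next proposition is the classical Doeblin argument, included as a baseline; see Appendix A.

**Proposition 1.** *Suppose that $P_t(x,\cdot)\ge\epsilon\nu_t$ for all $t$ and $x$, with $\epsilon>0$ and probability measures $\nu_t$.*

*(i) Even without (Q), $\mathcal E_t^*\le(1-\epsilon)^m\mathcal E_{t-1}^*+2\delta_t$. Thus $\delta_t\to0$ implies $\mathcal E_t^*\to0$ for every $m$.*

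*(ii) Under (Q), $\pi_t\le b/\epsilon$ for all $t$.*

Kernel minorization therefore excludes tall spikes by assumption. The link between unbounded densities and long runs of rejections is well known for a fixed independence sampler [13]. A learned surrogate need not respect such a bound. In the Gaussian version of ALFI, for example, a very small predicted variance on a small set can produce a tall spike of negligible mass.

## 4 Convergence without Kernel Minorization

### 4.1 Necessary and Sufficient Condition

Number the individual Metropolis-Hastings steps by $i=1,2,\dots$, so that step $i$ has target $w_i=\pi_{\lceil i/m\rceil}$. Let $h_i(x)$ be the probability that step $i$ accepts a move from $x$. Define

$$S_{n,k}=\prod_{j=0}^{k-1}(1-h_{n-j}),\qquad R_t=\sup_xS_{mt,mt}(x),\qquad \Sigma_{n,L}=\sum_{k=L}^{n-1}\int S_{n,k}.$$

Thus $S_{n,k}(x)$ is the probability of remaining at $x$ through the $k$ steps ending at $n$, and $R_t$ is the largest probability of not moving at all in $t$ iterations. These rejection probabilities decide convergence; see Appendix A.

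**Theorem 1** (*Convergence Criterion*). *Let $\pi$ be any density, and assume (Q) and $\delta_t\to0$. Then $\mathcal E_t(\lambda)\to0$ if and only if*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\Sigma_{n,L}=0.\tag{1}$$

*Moreover, $\mathcal E_t^*\to0$ if and only if (1) holds and $R_t\to0$.*

**Corollary 1.** *In the setting of Theorem 1, condition (1) holds if $\int(\pi_t-G)_+=o(1/\log t)$ for some integrable $G$. In particular, it holds if*

$$\delta_t=o(1/\log t)\qquad\text{or}\qquad \mathrm{KL}(\pi\,\|\,\pi_t)=o(1/\log t).$$

*Also, $R_t\to0$ whenever $\sum_t1/\sup\pi_t=\infty$.*

**Remark.** Uniformly bounded surrogates are the special case of a constant $G$. By Scheffé's lemma, $\delta_t\to0$ follows from almost everywhere convergence of $\pi_t$ to $\pi$. The quantity $R_t$ has to appear separately because changing $\pi_t$ at one point can freeze a chain started there without changing $\delta_t$.

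### 4.2 Worst-Case Error

Let $j_0$ be the first positive zero of $J_0$, and put

$$\Psi(t,\delta)=1-t^{-\delta/j_0^2}.$$

The main result identifies $\Psi$ as the worst-case error; see Appendices B–D.

**Theorem 2** (*Exact Error Profile*). *Assume (Q), and let $\pi$ be bounded. For every $\epsilon\in(0,1/2)$ there are $\delta_0,t_0,c_0>0$, depending only on $\epsilon,m,q,\pi$, such that the following holds for $0<\delta\le\delta_0$ and $t\ge t_0$.*

*(i) If $\delta_s\le\delta$ for $(1-\epsilon)t<s\le t$, then*

$$\mathcal E_t^*\le(1+\epsilon)\Psi(t,\delta)+R_{\lfloor t/2\rfloor}+e^{-c_0t}.$$

*The same bound holds for $\mathcal E_t(\lambda)$ without the term $R_{\lfloor t/2\rfloor}$.*

*(ii) There are bounded densities $\pi_s\ge(1-\delta)\pi$, for $t/2<s\le t$, such that for all earlier surrogates and every starting law $\mu$,*

$$\mathcal E_t(\mu)\ge(1-\epsilon)\Psi(t,\delta)-e^{-c_0t}.$$

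*These densities satisfy $\delta_s\le\delta$.*

**Remark.** The profile does not depend on the posterior, the proposal, the dimension or $m$. When $\delta\log t$ is small, the surrogate error is amplified by $j_0^{-2}\log t\approx0.173\log t$. When $\delta\log t$ is large, the chain can be almost singular to the posterior even though every surrogate is close to it.

### 4.3 Convergence Threshold

**Corollary 2** (*Sharp Threshold*). *Assume (Q), and let $\pi$ be bounded. Let $\bar\delta_t>0$ decrease to zero, and put $z=\limsup_t\bar\delta_t\log t\in[0,\infty]$. Over all surrogate sequences with $\delta_t\le\bar\delta_t$,*

$$\max\ \limsup_{t\to\infty}\mathcal E_t(\lambda)=1-e^{-z/j_0^2}.$$

*The maximum is attained by a sequence that also converges to $\pi$ almost everywhere. If $\bar\delta_t=t^{-\alpha}$ with $\alpha>0$, then*

$$\max\ \limsup_{t\to\infty}\frac{\mathcal E_t(\lambda)}{t^{-\alpha}\log t}=\frac1{j_0^2}.$$

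**Remark.** No fixed $m$, however large, compensates for accuracy of order $1/\log t$. The surrogates in Theorem 2(ii) satisfy $\mathrm{KL}(\pi\|\pi_s)\le-\log(1-\delta)$, so the Kullback-Leibler condition of Corollary 1 is sharp as well.

### 4.4 Random Stopping

The logarithmic amplification can occur only at a small fraction of the steps; see Appendix C.

**Theorem 3.** *Under the hypotheses of Theorem 2(i), stop the chain at a uniformly random one of its last $\lfloor\epsilon mt/4\rfloor$ steps. For every starting law, the law of the output is within*

$$C\delta+R_{\lfloor t/2\rfloor}+e^{-c_0t}$$

*of $\pi$, where $C$ depends only on $\epsilon,m,q,\pi$. For the starting law $\lambda$, the term $R_{\lfloor t/2\rfloor}$ can be deleted.*

## 5 Example

Let $\pi$ be bounded and $\eta_t=1/\log^2(t+2)$. Choose arbitrary sets $A_t$ with $\lambda(A_t)=\eta_t/t$, and put

$$\pi_t=(1-\eta_t)\pi+t\,1_{A_t}.$$

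Theorem 1 and Corollary 1 give $\mathcal E_t^*\to0$ for every $m$ and every choice of the sets.

The usual hypotheses fail here. There is no common kernel minorization, by Proposition 1(ii). On the nonempty set $A_t\setminus A_{t+1}$, the acceptance probability is at most $b/t$ under $P_t$, while it stays bounded away from zero under $P_{t+1}$ by (2) below. Hence adaptation does not diminish. If consecutive sets are disjoint, then also $\sum_t\|\pi_{t+1}-\pi_t\|=\infty$.

## 6 Conclusions

This paper strengthens the convergence theory of ALFI in three ways. First, under (Q), it replaces sufficient conditions by a necessary and sufficient one that holds for every $m$. Second, it determines the worst-case error for bounded posteriors, including the leading constant, and with it the threshold $1/\log t$. Third, it shows that random stopping restores an error of the order of the surrogate error.

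## Broader Impact

A small error in a learned posterior does not by itself certify a sampler that follows the learning process. Bounding the surrogate density or randomizing the stopping step guards against the failure described here. The lower bounds are worst-case statements and do not show that ordinary training produces such surrogates.

## Appendix A: Convergence Criterion

Let $K_i$ and $\alpha_i(x,y)$ be the kernel and the acceptance probability of step $i$. Let $\mu_i$ be the law after that step, and let $E_i=\|\mu_i-\pi\|$. Put

$$\kappa=\tfrac12\int a\min(\pi,1)\in(0,\tfrac12],\qquad \gamma(x)=\int q(x,y)\pi(y)\,dy\in[2\kappa,b].$$

Step $i$ is *$\delta$-accurate* if $\|w_i-\pi\|\le\delta\le\kappa/b$. All lemmas below allow an arbitrary target $w_i$ at each step.

**Proof of Proposition 1.** Since $\pi_tP_t=\pi_t$, we have $\|\pi P_t^m-\pi\|\le2\delta_t$. The minorization makes $P_t$ contract total variation by the factor $1-\epsilon$, which gives (i). For (ii), $P_t(x',\{x\})=0$ when $x'\ne x$, so $\nu_t(\{x\})=0$. The acceptance probability at $x$ is therefore at least $\epsilon$. It is also at most $b/\pi_t(x)$. ∎

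**Lemma 1.** *Let step $i$ be $\delta$-accurate. Let $H\ge1$, $c=\kappa/H$ and $B_i=\{w_i>H\}$. Then $E_i\le E_{i-1}+2\delta$, and*

$$\int a\min(w_i,1)\ge\kappa,\qquad h_i\ge\frac{\kappa}{\max(w_i,1)},\tag{2}$$

$$E_i\le(1-c)E_{i-1}+c\,\mu_{i-1}(B_i)+c\,\pi(B_i)+2\delta.\tag{3}$$

*Proof.* We have $\int a\min(w_i,1)\ge2\kappa-b\delta$ and $\alpha_i(x,y)\ge\min(w_i(y),1)/\max(w_i(x),1)$. This gives (2). It also gives a probability measure $\nu$ with $K_i(x,\cdot)\ge c\nu$ for all $x\notin B_i$.

The positive and negative parts of $\mu_{i-1}-\pi$ both have mass $E_{i-1}$, and they are dominated by $\mu_{i-1}$ and $\pi$, respectively. Each puts mass at least $E_{i-1}-\mu_{i-1}(B_i)-\pi(B_i)$ outside $B_i$. Their images under $K_i$ thus share at least $c$ times this mass. Finally, $w_iK_i=w_i$ gives $\|\pi K_i-\pi\|\le2\delta$. Both bounds on $E_i$ follow. ∎

The density of accepted moves at step $i$ satisfies

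$$e_i(y):=\int q(x,y)\alpha_i(x,y)\,\mu_{i-1}(dx)\le\min\{b,\ \gamma(y)+bE_{i-1}\}.\tag{4}$$

Iterating $\mu_i=(1-h_i)\mu_{i-1}+e_i\lambda$ gives the standard decomposition by the last accepted move:

$$\mu_n=S_{n,n}\,\mu_0+\sum_{k=0}^{n-1}e_{n-k}S_{n,k}\,\lambda.\tag{5}$$

**Proof of Theorem 1.** *Sufficiency.* Since $\lambda(B_{n+1})\le1/H$, (4) and (5) give

$$\mu_n(B_{n+1})\le\int_{B_{n+1}}S_{n,n}\,d\mu_0+\frac{bL}H+b\Sigma_{n,L}.$$

The first term is at most $1/H$ if $\mu_0=\lambda$, and at most $R_{\lfloor n/m\rfloor}$ for every $\mu_0$. For $\mu_0=\lambda$, the recursion (3) yields

$$\limsup_nE_n\le\frac{1+bL}H+b\limsup_n\Sigma_{n,L}+\sup_{\lambda(B)\le1/H}\pi(B).$$

If $R_t\to0$, it yields the same bound for $\limsup_n\sup_{\mu_0}E_n$. Let $H\to\infty$ and then $L\to\infty$.

*Necessity.* Since $\pi$ has no atoms, $R_t\le\mathcal E_t^*$. It remains to derive (1) from $\mathcal E_t(\lambda)\to0$. Take $\mu_0=\lambda$. The first bound of Lemma 1 gives $E_n\to0$ along all steps.

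If $w_i(y)\ge1$, we use $q(x,y)\ge a(x)$, which holds by symmetry, to get

$$e_i(y)\ge\int\frac{a}{\max(w_i,1)}\,d\mu_{i-1}\ge\int a\min(w_i,1)-b\|\mu_{i-1}-w_i\|=2\kappa-o(1).$$

If $w_i(y)<1$ and $i$ is large, then $h_i(y)\ge\kappa$ by (2). So there is $i_0$ such that $e_i+h_i\ge\kappa$ everywhere for $i>i_0$.

The terms $h_{n-k}S_{n,k}=S_{n,k}-S_{n,k+1}$ telescope. Hence, for $n\ge L+i_0$,

$$\kappa\sum_{k=L}^{n-1}S_{n,k}\le(1+\kappa i_0)S_{n,L}+\sum_{k=L}^{n-1}e_{n-k}S_{n,k}.$$

By (5) at time $n-L$, the integral of the last sum is at most $\int S_{n,L}\,d\mu_{n-L}\le\int\pi S_{n,L}+E_{n-L}$. Using (2) and the convergence of $w_i$ to $\pi$ in measure, we obtain

$$\kappa\limsup_n\Sigma_{n,L}\le\int(1+\kappa i_0+\pi)\Big(1-\frac\kappa{\max(\pi,1)}\Big)^L.$$

The right side tends to zero as $L\to\infty$, by dominated convergence. ∎

**Proof of Corollary 1.** We may assume $G\ge1$. Let $n$ be large, $1\le k<n$ and $k'=\lceil k/2\rceil$. The last $k'$ steps have indices above $n/2$. Let $\bar u$ be the average of $(w_i-G)_+$ over these steps. By (2), Jensen's inequality and $e^{-x}\le1/x$,

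$$S_{n,k}\le\exp\Big(-\frac{\kappa k'}{G+\bar u}\Big)\le e^{-\kappa k/(4G)}+\frac{4\bar u}{\kappa k}.$$

Therefore

$$\Sigma_{n,L}\le\int\Big(1+\frac{4G}\kappa\Big)e^{-\kappa L/(4G)}+\frac4\kappa(1+\log n)\max_{n/2<i\le n}\int(w_i-G)_+,$$

which proves (1). For the total variation condition, take $G=\pi$. For the Kullback-Leibler condition, take $G=2\pi$. Indeed, $(x-2)_+\le2(x-1-\log x)$ gives $\int(\pi_t-2\pi)_+\le2\,\mathrm{KL}(\pi\|\pi_t)$. The claim about $R_t$ follows from (2) and $\sup\pi_t\ge1$. ∎

## Appendix B: The Bessel Constant

Inequality (6) below is classical. It is the Dirichlet eigenvalue inequality for radial functions on the unit disc, with radius $e^{-r/2}$, and we prove it by the usual substitution method [14]. We use it to compare expected holding times with the mass of the spikes that cause them.

**Lemma 2.** *(i) For integers $1\le\ell\le N$ there are weights $\rho_j\ge0$ with $\sum_{j\le N}\rho_j\le4+\log(N/\ell)$ such that, for all $v_1,\dots,v_N>0$,*

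$$\sum_{k=\ell}^N\exp\Big(-\sum_{j=1}^k\frac1{v_j}\Big)\le\frac1{j_0^2}\sum_{j=1}^N\rho_jv_j.$$

*(ii) For $\xi\in(0,1)$ there are $s_0\in(0,1)$ and a continuous function $v$ on $(0,1]$, with $v(s)/\sqrt s$ between two positive constants, such that*

$$I:=\int_{s_0}^1\exp\Big(-\int_0^s\frac{du}{v(u)}\Big)ds\ge\frac{1-\xi}{j_0^2}\,C_v,\qquad C_v:=\int_0^1\frac{v(s)}s\,ds.$$

*Proof.* Let $\varphi(r)=J_0(j_0e^{-r/2})$ for $r\ge0$. Bessel's equation gives $\varphi''=-\frac14j_0^2e^{-r}\varphi$. We have $\varphi(0)=0$ and $\varphi>0$ on $(0,\infty)$, and $\varphi\to1$, $\varphi'\to0$ at infinity. By concavity, $\varphi'>0$ on $[0,\infty)$.

Let $g$ be Lipschitz and eventually constant, with $g(0)=0$. Then

$$g'^2-\tfrac14j_0^2e^{-r}g^2=(g'-g\varphi'/\varphi)^2+(g^2\varphi'/\varphi)'.$$

The function $g^2\varphi'/\varphi$ tends to zero at both ends, so

$$\int_0^\infty g^2e^{-r}\,dr\le\frac4{j_0^2}\int_0^\infty g'^2\,dr.\tag{6}$$

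Integration by parts shows that equality holds for $g=\varphi$.

(i) Put $r_k=\sum_{j\le k}1/v_j$ and $g_k=\min(k/\sqrt\ell,\sqrt k)$ for $0\le k\le N$. Let $g$ interpolate the values $g(r_k)=g_k$ linearly and be constant after $r_N$. Since $g_k^2-g_{k-1}^2\ge1$ for $k\ge\ell$,

$$\int g^2e^{-r}\,dr=\int(g^2)'e^{-r}\,dr\ge\sum_{k=\ell}^Ne^{-r_k}.$$

Also $4\int g'^2\,dr=\sum_j\rho_jv_j$ with $\rho_j=4(g_j-g_{j-1})^2$. For $j\le\ell$, we have $\rho_j=4/\ell$. For $j>\ell$, Cauchy-Schwarz gives $\rho_j=(\int_{j-1}^js^{-1/2}ds)^2\le\log\frac j{j-1}$. Now apply (6).

(ii) For $0\le r\le X$, set $s=\varphi(r)^2/\varphi(X)^2$ and $v(s)=ds/dr$. Then $v(s)/\sqrt s=2\varphi'(r)/\varphi(X)$ and $\int_0^sdu/v(u)=r$. With $s_0=0$,

$$\frac I{C_v}=\frac{\int_0^X(\varphi^2)'e^{-r}\,dr}{4\int_0^X\varphi'^2\,dr}\longrightarrow\frac1{j_0^2}\qquad(X\to\infty).$$

Take $X$ large and then $s_0>0$ small. ∎

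## Appendix C: Upper Bounds

From now on $\pi\le M$, so $M\ge1$. Fix $H\ge2M$, keep $c$ and $B_i$ from Lemma 1, and put $T_i=\mu_{i-1}(B_i)$. We take $H=2M$ except in the proof of Lemma 6. A $\delta$-accurate step satisfies

$$\lambda(B_i)\le\frac\delta{H-M}\le\delta,\qquad\pi(B_i)\le\delta,\qquad\int_{B_i}w_i\le2\delta.\tag{7}$$

If the $L$ steps ending at $n$ are $\delta$-accurate, then iterating (3) gives

$$E_n\le(1-c)^LE_{n-L}+\sum_{j=0}^{L-1}c(1-c)^jT_{n-j}+\frac{3\delta}c.\tag{8}$$

For $\ell\ge1$, (4) and (5) split $T_i$ into initial mass, short holds and long holds:

$$T_i\le\int_{B_i}S_{i-1,i-1}\,d\mu_0+bY_i+\sum_{k=\ell}^{i-2}\int_{B_i}e_{i-1-k}S_{i-1,k},\qquad Y_i:=\sum_{0\le k<\min(\ell,i-1)}\int_{B_i}S_{i-1,k}.\tag{9}$$

### C.1 Three Estimates

**Lemma 3** (*Bounded densities mix*). *Let $\nu$ be a measure with mass $|\nu|\le1$ and density at most $D$. Its image $\nu'$ under $L$ consecutive $\delta$-accurate steps satisfies*

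$$\big\|\nu'-|\nu|\pi\big\|\le\omega(L,D):=(1-c)^L+(D+bL+3/c)\delta.$$

*Proof.* Start the chain from $\nu/|\nu|$. Its density grows by at most $b$ per step, so $T_i\le(D/|\nu|+bL)\delta$ during these steps. Apply (8) and multiply by $|\nu|$. ∎

**Lemma 4** (*Long holds*). *Let $1\le\ell\le N<i$, and let steps $i-N,\dots,i$ be $\delta$-accurate. Then*

$$\int_{B_i}S_{i-1,N}\le\frac{2\delta}{\kappa N},\tag{10}$$

$$\sum_{k=\ell}^N\int_{B_i}\gamma S_{i-1,k}\le\frac H{H-M}\cdot\frac{2\kappa}{2\kappa-b\delta}\cdot\frac\delta{j_0^2}\Big(4+\log\frac N\ell\Big).\tag{11}$$

*Proof.* For a target $w$, a move from $x$ to $y$ is accepted with probability at least $\min(w(y),M)/\max(w(x),M)$. Since $\min(w,M)\ge\pi-(\pi-w)_+$, this gives

$$h_{i-j}\ge\frac1{v_j},\qquad v_j:=\frac{M+(w_{i-j}-\pi)_+}{\gamma-b\delta}.$$

By (7), the numerator has integral at most $\delta H/(H-M)\le2\delta$ over $B_i$. The denominator is at least $\gamma(1-b\delta/(2\kappa))\ge\kappa$. Now (10) follows from $S_{i-1,N}\le(\sum_j1/v_j)^{-1}\le N^{-2}\sum_jv_j$. For (11), apply Lemma 2(i) at each point, multiply by $\gamma$ and integrate. ∎

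**Lemma 5** (*Short holds*). *If all steps with indices in $(n-2\ell,n]$ are $\delta$-accurate, then $\frac1\ell\sum_{n-\ell<i\le n}Y_i\le20\delta/\kappa$, where $Y_i=0$ for $i\le0$.*

*Proof.* Let $n_0=\max(n-2\ell,0)$ and $F_i=\sum_{0\le k<i-n_0}S_{i,k}$. Then $F_{n_0}=0$ and $F_i=1+(1-h_i)F_{i-1}$. For the positive indices in the statement, $Y_i\le\int_{B_i}F_{i-1}$.

Put $Z_i=(F_i-1/c)_+$. Outside $B_i$ we have $h_i\ge c$, so $Z_i\le Z_{i-1}$. On $B_i$ we have $Z_i\le1+(1-h_i)Z_{i-1}$ and $h_i\ge\kappa/w_i$, so

$$Z_i^2-Z_{i-1}^2\le1+2Z_{i-1}-\frac{\kappa Z_{i-1}^2}{w_i}\le1+\frac{9w_i}{4\kappa}-Z_{i-1}\le\frac{5w_i}\kappa-F_{i-1}.$$

The last step uses $1\le1/c\le w_i/\kappa$ on $B_i$. Summing over $n_0<i\le n$ gives $\sum_i1_{B_i}F_{i-1}\le\frac5\kappa\sum_i1_{B_i}w_i$ at every point. Integrate and use (7). ∎

### C.2 Proof of Theorem 3

Let $n=mt$ and $\ell=\lfloor\epsilon n/4\rfloor$. All steps in $(n-4\ell,n]$ are $\delta$-accurate. Consider (9) for $i\in(n-2\ell,n]$. Its first term is at most $R_{\lfloor t/2\rfloor}$, and it is at most $\delta$ if $\mu_0=\lambda$. By (4) and (10), its last term is at most $2bn\delta/(\kappa\ell)\le C\delta$.

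Apply (8) with $L=\ell$ at each of the last $\ell$ steps, average, and use Lemma 5 on each shifted window. The result is

$$\frac1\ell\sum_{n-\ell<i\le n}E_i\le C\delta+R_{\lfloor t/2\rfloor}+(1-c)^\ell,\tag{12}$$

without the middle term if $\mu_0=\lambda$. Convexity of the distance completes the proof. ∎

### C.3 Proof of Theorem 2(i)

We first treat chains started from $\pi$. For them, set $E_i=T_i=0$ when $i\le0$.

**Lemma 6.** *For every $\xi>0$ there are $\chi,C>0$ with the following property. Suppose that $\mu_0=\pi$, that steps $1,\dots,n$ are $\delta$-accurate, that $1\le\ell\le n$, and that $\delta(1+\log(n/\ell))\le\chi$. Then the average of $E_i$ over any $\ell$ consecutive integers not exceeding $n$ is at most*

$$\Gamma(n,\ell):=(1+\xi)j_0^{-2}\delta\log(n/\ell)+C\delta.$$

*Proof.* Let $\bar E$ be the largest such average, and define $\bar T$ in the same way. Applying (8) back to time zero gives $\bar E\le\bar T+3\delta/c$.

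The first term of (9) is at most $\pi(B_i)\le\delta$, and Lemma 5 controls the average of the second. In the third, use $e_{i-1-k}\le\gamma+bE_{i-2-k}$. The part with $\gamma$ is bounded by (11). By (10), the other part is at most

$$\frac{2b\delta}\kappa\sum_{k=\ell}^n\frac{E_{i-2-k}}k\le\frac{2b\delta}\kappa\Big(1+\log\frac n\ell\Big)\bar E,$$

because the indices $p\ell\le k<(p+1)\ell$ contribute at most $\bar E/p$ to the sum. For $H$ large and $\chi$ small, we obtain

$$\bar E\le C\delta+(1+\xi/2)j_0^{-2}\delta\log(n/\ell)+(2b\chi/\kappa)\bar E.$$

Decrease $\chi$ if necessary and absorb the last term into the left side. ∎

Let $V(n)$ be the supremum of $E_n$ over all sequences of $n$ $\delta$-accurate steps with $\mu_0=\pi$. It is nondecreasing in $n$, since one can insert steps with target $\pi$ at the beginning. We claim that

$$\limsup_{n\to\infty,\ \delta\to0}\frac{V(n)}{\Psi(n,\delta)}\le1.\tag{13}$$

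It suffices to consider sequences along which $\delta\log n\to z\in[0,\infty]$. For $z=\infty$ the claim is trivial. For $z=0$ it follows from Lemma 6 with $\ell=1$.

Let $0<z<\infty$. Whenever Lemma 6 applies to $(N,\ell)$, with $N\ge2\ell$ and $\ell\ge L$, we have

$$1-V(N)\ge(1-\Gamma(N,\ell))(1-V(2\ell))-\omega(L,M).\tag{14}$$

To see this, choose $i\in(N-2\ell,N-\ell]$ with $E_i\le\Gamma(N,\ell)$. The measure $\nu=\mu_i\wedge\pi$ has mass $1-E_i$ and density at most $M$. By Lemma 3, after $L$ more steps its image is within $\omega(L,M)$ of $(1-E_i)\pi$. Fewer than $2\ell$ steps remain, and $\mu_i-\nu$ has mass $E_i$. Hence

$$E_N\le E_i+(1-E_i)V(2\ell)+\omega(L,M),$$

which gives (14).

Fix $\xi$ and a large integer $p$, and put $n_j=2\lceil n^{j/p}\rceil$. Bound $V(n_1)$ by Lemma 6 with $\ell=1$. For $j=2,\dots,p$, apply (14) with $N=n_j$ and $\ell=n_{j-1}/2$. In each case $\delta\log(N/\ell)\to z/p<\chi$. Pass to the limit and then let $L\to\infty$. Since $n\le n_p$,

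$$\liminf\,(1-V(n))\ge\Big(1-\frac{(1+\xi)z}{p\,j_0^2}\Big)^p.$$

Letting $p\to\infty$ and then $\xi\to0$ proves (13).

Now take any starting law and $n=mt$. Among the last $\lfloor\epsilon n/4\rfloor$ steps, some $i$ has $E_i$ at most the right side of (12). Kernels do not increase distances, so $E_n\le E_i+V(n)$. As $t\to\infty$ and $\delta\to0$, we have $\delta=o(\Psi(t,\delta))$. By concavity, we also have $\Psi(mt,\delta)\le\Psi(t,\delta)\log(mt)/\log t$. Together with (13), this proves Theorem 2(i). ∎

## Appendix D: Lower Bounds

### D.1 Proof of Theorem 2(ii)

Choose $\xi>0$ with $(1-\xi)^4\ge1-\epsilon/2$, and take $v,s_0,I,C_v$ from Lemma 2(ii). Constants $C$ depend only on $\xi,m,q,\pi$. We will fix large constants $\tau_0$ and $L$, and then take $\delta$ small and $t$ large. Put $n=mt$, $t_1=\lfloor t/4\rfloor$ and $\beta=\delta/C_v$.

**Step 1: Construction.** The measure $m\gamma\lambda$ is atomless with mass at least $2\kappa$. For small $\delta$, we can therefore choose a set $A$ and a measurable map $\tau:A\to[\tau_0,t_1]$ that sends $m\gamma\lambda|_A$ to $\beta s^{-2}ds$ on $[\tau_0,t_1]$. Then $\lambda(A)\le C\delta$ and $\pi(A)\le C\delta$. For real $s>0$, let $A_s=\{y\in A:\tau(y)\ge s\}$.

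Say that iteration $t-k+1$, and each of its steps, has *lag* $k$. For the iterations in $(t/2,t]$, define

$$u_k=m\gamma\tau\,v(k/\tau)\,1_{A_k},\qquad\pi_{t-k+1}=\Big(1-\int u_k\Big)\pi+u_k.$$

Thus a point $y\in A$ carries a spike during the last $\lfloor\tau(y)\rfloor$ iterations. We have

$$\int u_k\le\beta\int_k^\infty v(k/s)\frac{ds}s=\beta C_v=\delta.$$

So these surrogates are bounded densities that dominate $(1-\delta)\pi$, and their steps are $\delta$-accurate.

The iterations in $(t/2,t-t_1]$ use $\pi$ itself. By (8), they bring any law within $e^{-c_0t}$ of $\pi$. At the cost of this error, we may assume that $\mu_0=\pi$ and that all iterations up to $t-t_1$ use $\pi$.

**Step 2: Holding probabilities.** Let step $i$ have lag $k$. On $A_k$ we have $w_i\ge u_k\ge\sqrt{k\tau}/C$, which is at least $M$ for large $\tau_0$. Also, on $A_k$,

$$h_i\le\frac{\gamma+b\delta}{u_k}\le\frac{1+b\delta/(2\kappa)}{m\tau\,v(k/\tau)}\le\frac C{\sqrt{k\tau}}.$$

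Summing over the lags $1,\dots,k$ gives

$$1-S_{n,mk}\le C\sqrt{k/\tau}\quad\text{on }A_k.\tag{15}$$

As $\tau_0\to\infty$ and $\delta\to0$, the same bound gives, uniformly in $k\le\tau$,

$$-\log S_{n,mk}\le\frac{1+o(1)}\tau\sum_{j=1}^k\frac1{v(j/\tau)}=\int_0^{k/\tau}\frac{du}{v(u)}+o(1).$$

The Riemann sums converge uniformly by dominated convergence, since $1/v(u)\le C/\sqrt u$. Hence, for $\tau_0$ large and $\delta$ small,

$$\sum_{s_0\tau\le k\le\tau}S_{n,mk}\ge(1-\xi)I\tau\quad\text{on }A.\tag{16}$$

**Step 3: Mass in the spikes.** As long as a point has not carried a spike, its targets are at most $M$, so $h_i\ge\kappa/M$ there. Since $e_i\le b$, the density of $\mu_i$ at that point stays at most $D=bM/\kappa$. On $A$, the density is therefore always at most $D+bm\tau\le Cm\gamma\tau$. Thus, for every $i\le n$,

$$\mu_i(\tau\in ds)\le C\delta\,ds/s.\tag{17}$$

Put $W(s)=\mu_n(A_s)$. If step $i$ has lag $k$, then (15) and (17) give

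$$\mu_i(A_k)-W(k)\le\int_{A_k}(1-S_{n,mk})\,d\mu_i\le C\delta\int_k^\infty\sqrt{k/s}\,\frac{ds}s\le C\delta.$$

Moreover, $\mu_i(A\setminus A_k)\le D\lambda(A)\le C\delta$. Since $W$ is nonincreasing,

$$\mu_i(A)\le W(k)+C\delta\quad\text{whenever step }i\text{ has lag at least }k.\tag{18}$$

**Step 4: Entrance rate.** Let $y\in A$, and let step $i$ have lag $k\in[s_0\tau(y),\tau(y)]$. Let $\nu$ be the restriction of $\mu_{i-1-L}$ to $A^c$. Its density is at most $D$. By (18) and (17),

$$|\nu|\ge1-W(k)-C\delta\ge1-W(\tau(y))-C\delta.$$

The image $\nu'$ of $\nu$ after $L$ steps satisfies $\nu'\le\mu_{i-1}$. Every proposal from $A^c$ to $y$ is accepted at step $i$, because $w_i(y)\ge M$ and $w_i\le M$ on $A^c$. Lemma 3 therefore gives

$$e_i(y)\ge\int_{A^c}q(x,y)\,\nu'(dx)\ge|\nu|\gamma(y)-b\pi(A)-b\,\omega(L,D).$$

Recall that $\gamma\ge2\kappa$. For $L$ large and then $\delta$ small, we conclude that

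$$e_i(y)\ge\big(1-\xi-W(\tau(y))\big)_+\gamma(y).\tag{19}$$

**Step 5: Accumulation over scales.** Each lag contains $m$ steps. By (5), (16) and (19), the density of $\mu_n$ on $A$ is at least $(1-\xi-W(\tau))_+(1-\xi)I\,m\gamma\tau$. By (17), $W$ is Lipschitz on $[\tau_0,t_1]$ with $W(t_1)=0$. Hence, for almost every $s$ in this interval,

$$-W'(s)\ge\frac\zeta s\big(1-\xi-W(s)\big),\qquad\zeta:=(1-\xi)\beta I\ge\frac{(1-\xi)^2\delta}{j_0^2}.$$

It follows that $s^{-\zeta}(1-\xi-W(s))$ is nondecreasing, so

$$\mu_n(A)=W(\tau_0)\ge(1-\xi)\big(1-(t_1/\tau_0)^{-\zeta}\big).$$

For large $t$, we have $\log(t_1/\tau_0)\ge(1-\xi)\log t$. Concavity of $1-e^{-x}$ then gives $\mu_n(A)\ge(1-\xi)^4\Psi(t,\delta)$. Finally, $\pi(A)\le C\delta\le\frac\epsilon2\Psi(t,\delta)$ for $t$ large and $\delta$ small. Thus $\mu_n(A)-\pi(A)\ge(1-\epsilon)\Psi(t,\delta)$. ∎

### D.2 Proof of Corollary 2

For both upper bounds, apply Theorem 2(i) with $\delta=\bar\delta_{\lceil(1-\epsilon)t\rceil}$. Let $t\to\infty$ and then $\epsilon\to0$.

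For the lower bounds, take $\epsilon_j\to0$. Choose times $t^{(j)}\ge2t^{(j-1)}$ with $\bar\delta_{t^{(j)}}\log t^{(j)}\to z$. Take them large enough that Theorem 2(ii) applies with $\epsilon_j$ and $\delta=\bar\delta_{t^{(j)}}$, and that the set $A$ of Step 1 has measure at most $2^{-j}$. Use that construction on each block $(t^{(j)}/2,t^{(j)}]$, and use $\pi$ at all other iterations.

Since $\bar\delta_t$ decreases, this sequence satisfies $\delta_t\le\bar\delta_t$. Theorem 2(ii) gives both stated values along the times $t^{(j)}$. By the Borel-Cantelli lemma, almost every point carries a spike in only finitely many blocks, so $\pi_t\to\pi$ almost everywhere. ∎
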